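# From Rates to Constants: The Limits of Type-Based Fundraising Campaigns

Claude

*Autonomous unpublished manuscript*

A non-profit organization decides, in each of $T$ years, which of $C$ recurring campaigns to mail to donors of $K$ hidden types. Wang, Peura, Mikolon and Wiesemann give an explore-then-exploit algorithm whose regret, without separation of types, is of order $CT^{2/3}$ up to logarithms. We determine to within 7% how far this can be improved. Let donations lie in $[0,1]$, let each letter cost $e\le 1/2$, and put $B=\sqrt{e(1-e)\,CT\ln K}$. When $K\to\infty$ and $\ln K\ll C\ll T\ln K$, the minimax regret per donor lies between $(1-o(1))B$ and $(\sqrt{8/7}+o(1))B$. This holds for known donation distributions, and for unknown ones if the donor pool is large enough. The constant is exactly one if expected donations keep a suitable vanishing distance from the cost. For known distributions, it is also exactly one if donor lifetimes are geometric with mean $T$. The fixed-horizon upper bounds come from an explore-then-exploit algorithm with a *random* exploration length. Large fluctuations are unavoidable: if also $C\gg\ln^3K$, there are types for which no algorithm keeps its realized regret a constant factor below $\sqrt2B$ with probability tending to one.

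*Key words*: Non-profit organization, minimax regret, lower bound, explore-then-exploit, latent bandit

## 1. Introduction

We study how small the regret of a fundraising policy can be when donors fall into hidden types. In the model of Wang et al., a non-profit organization (NPO) repeats the same mail campaigns every year. Letters are costly, and a donor's response is observed only if a letter is sent. Wang et al. mail every campaign to every donor for a fixed number of years, cluster the donors, and then mail each cluster the campaigns that appear profitable. Their bounds are logarithmic in $T$ for large, well-separated types. Without separation, their Theorem 3 gives order $CT^{2/3}$ up to logarithms. They give no lower bound.

The theory of contextual bandits suggests that the best worst-case order is $\sqrt{CT\ln K}$. It leaves the constant open, and so it does not say how exploration should be organized. We study this constant. Our results assume a common letter cost of at most half the largest donation, and their asymptotic forms assume $K\to\infty$ and $\ln K\ll C\ll T\ln K$.

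- **No algorithm beats $B$.** This holds even when the donation distributions are known (Theorem 2).
- **Explore-then-exploit comes within 7% of this limit.** It must choose its letters selectively and stop exploring at a random time (Theorem 1). If expected donations keep a suitable vanishing margin from the cost, its regret is $(1+o(1))B$. The same holds for unknown distributions once the number of donors exceeds $KC$ by a logarithmic factor (Theorem 5).
- **With geometric donor lifetimes, the constant is exactly one.** This result is for known distributions and needs no margin (Theorem 3).
- **Predictable regret costs a factor $\sqrt2$.** If $C\gg\ln^3K$, an algorithm whose realized regret concentrates cannot have a constant below $\sqrt2$ (Theorem 4).

The annual repetition of campaigns drives the upper bounds. A mailing plan computed in one year can be reused in all later years, so the NPO can stop exploring at any time without losing what it has learned. The lower bound uses types built from several layers of preferences, each costlier to identify than the last. The layers are calibrated so that every exploration budget leads to the same regret.

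We do not determine the exact constant for a fixed horizon without a margin. There our bounds are $1$ and $\sqrt{8/7}<1.07$.

**Notation:** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The Kullback–Leibler divergence between Bernoulli laws with means $r$ and $u$ is $\mathrm{kl}(r,u)$. Logarithms are natural. The letter $e$ always denotes the cost of a letter.

## 2. Related Literature

Our work relates to two streams of literature: (1) bandits with hidden structure and (2) information-theoretic analyses of exploration.

### 2.1. Bandits with Hidden Structure

Each mailing decision is an instance of apple tasting, in which only one of two actions yields feedback (Helmbold et al. 2000, Raman et al. 2024). With known distributions, it is also a round of a two-armed contextual bandit with $K$ candidate reward functions. The order $\sqrt{CT\ln K}$ is known in that setting (Agarwal et al. 2012, Foster and Rakhlin 2020, Simchi-Levi and Xu 2022), and we claim no novelty for it. For example, the guarantee of Foster and Rakhlin has leading term $8\sqrt{CT\ln K}$ when the algorithm is updated after every letter. Ours is below $0.54\sqrt{CT\ln K}$ with annual updates.

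Hidden user types are studied by Maillard and Mannor (2014), Pal et al. (2023) and Lu and Zhang (2026), in models where one arm is chosen per round. We are not aware of sharp minimax constants in these works, or of any for the present problem. Garivier et al. (2016) show that exploring and then committing is suboptimal for a two-armed Gaussian bandit. Our criterion is a worst case over many campaigns, and the conclusion differs.

### 2.2. Information-Theoretic Analyses of Exploration

Our upper bounds charge regret to information gained, as in Russo and Van Roy (2016). They pass from Bayesian to worst-case guarantees by minimax duality, as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Without a stopping time, our analysis gives the constant $\sqrt2$. The improvement comes from stopping at random, a device familiar from online-to-batch conversion (Helmbold and Warmuth 1995) and ski rental (Karlin et al. 1994). Our exploration index is the expected improvement of Jones et al. (1998).

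The lower bounds borrow superposition coding (Cover 1972), the counting argument of Johnson (1962), the strong converse of Wolfowitz (1957) and soft covering (Wyner 1975).

## 3. Problem Definition

We use the model of Wang et al. with a common cost. There are $D$ donors, $C$ campaigns, $T$ periods and at most $K\ge2$ types. Donations lie in a finite set $\mathcal R$ with $\{0,1\}\subseteq\mathcal R\subseteq[0,1]$. Each letter costs $e\in(0,1/2]$.

A *family* of types specifies a donation distribution, with mean $r_c^k$, for each type $k$ and campaign $c$. Given the types, donations are independent across donors, campaigns and periods. At the start of period $t$, the NPO chooses all actions $a_{dct}\in\{0,1\}$, using past responses and private randomization. It observes a response only where $a_{dct}=1$.

Let $\theta_{dc}=r_c^{k}-e$ when donor $d$ has type $k$. The *realized regret* of donor $d$ is
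$$\sum_{c\in[C]}\sum_{t\in[T]}\big(\theta_{dc}^-\,a_{dct}+\theta_{dc}^+\,(1-a_{dct})\big).$$
The *regret* of an algorithm is the expectation of this quantity, averaged over donors. This is Equation (1) of Wang et al.

A family has *margin* $\delta\ge0$ if $|r_c^k-e|\ge\delta$ for all $k$ and $c$. Margin zero is no restriction. The minimax regrets with known and unknown distributions are
$$R_{\rm kn}(\delta)=\sup_{\text{family}}\ \inf_{\text{algorithm}}\ \max_{\text{assignment}}\ \text{regret},\qquad R_{\rm un}(\delta)=\inf_{\text{algorithm}}\ \sup_{\text{family}}\ \max_{\text{assignment}}\ \text{regret}.$$
Here families have margin $\delta$, and assignments map donors to types. Clearly $R_{\rm kn}\le R_{\rm un}$. We put
$$\sigma^2=e(1-e),\qquad B=\sigma\sqrt{CT\ln K},\qquad \rho=\frac{B}{CT}.$$

Asymptotic statements refer to sequences of problems with $e$ and $\mathcal R$ fixed. We use two conditions.

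**(A)** $K\to\infty$, $\ln K=o(C)$ and $C=o(T\ln K)$.

**(M)** The margin is $h\rho$, where $h\ge1$, $\ln h=o(\ln K)$ and $h^6\ln K=o(C)$.

For example, $C=T=K$ and $h=\ln K$ satisfy both. Under (M), the margin is $o(1/\sqrt T)$. A donor's responses to one campaign therefore need not reveal whether that campaign is profitable.

## 4. Campaigns with Known Donation Distributions

In this section the family is known, and we treat each donor separately. Section 4.1 presents the algorithm and Section 4.2 the main bounds. Section 4.3 outlines the analysis, and Section 4.4 discusses two complements.

### 4.1. Campaign Algorithm

For a belief $\pi$ over the donor's type, let
$$\ell_c(\pi)=\mathbb E_\pi[\theta_c^-],\qquad \gamma_c(\pi)=\mathbb E_\pi[\theta_c^+].$$
These are the expected regrets from sending and from withholding campaign $c$. We write $\pi_t$ for the posterior at the start of period $t$. If a response has probability zero under the current belief, the belief is left unchanged.

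> **Algorithm 1** Explore-then-exploit with a random exploration length
>
> 1: Set a prior $\pi_1$ and parameters $\alpha\ge0$ and $g>0$.
>
> 2: Let $P_0=1$ and $P_t=P_{t-1}\frac{T-t+1}{T-t+1+\alpha}$. Draw $M\in\{0,\dots,T\}$ with $\mathbb P[M\ge t]=P_t$.
>
> *# exploration*
>
> 3: In each period $t\le M$, send campaign $c$ if $\gamma_c(\pi_t)>gP_t$. Update the posterior.
>
> *# exploitation*
>
> 4: In each period $t>M$, send campaign $c$ if $\gamma_c(\pi_{M+1})\ge\ell_c(\pi_{M+1})$.

Line 4 sends exactly the campaigns whose posterior mean donation covers the cost. The mean of $M$ is $T/(\alpha+1)$.

### 4.2. Performance Analysis

Let $c_\alpha=\sqrt{(2\alpha+2)/(2\alpha+1)}$. Then $c_0=\sqrt2$, $c_3=\sqrt{8/7}$, and $c_\alpha\to1$ as $\alpha\to\infty$.

**Theorem 1.** *Suppose that $\alpha\le3$ or that the family has margin $(2\alpha+1)\rho$, and set $g=\rho/c_\alpha$. If the donor's type is drawn from $\pi_1$, the regret of Algorithm 1 is at most*
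$$c_\alpha B+(\alpha+1)\big(eC+\tfrac12\ln K\big).$$
*Moreover, there is a distribution over priors such that Algorithm 1, run with a prior drawn from it, satisfies this bound for every type.*

The first statement applies directly when the NPO knows the population shares of the types. The second is an existence result. Our main result is the following lower bound.

**Theorem 2.** *Suppose that $K\to\infty$ and (M) holds. Then $R_{\rm kn}(h\rho)\ge(1-o(1))B$, for any $T$ and $D$.*

Under (A), the additive term in Theorem 1 is $o(B)$ for each fixed $\alpha$. Taking $\alpha=3$ and $h=1$ gives part (i) below. Taking $\alpha$ fixed but arbitrarily large gives part (ii).

**Corollary 1.** *Assume (A).*

*(i) We have $(1-o(1))B\le R_{\rm kn}(0)\le(\sqrt{8/7}+o(1))B$.*

*(ii) If (M) holds with $h\to\infty$, then $R_{\rm kn}(h\rho)=(1+o(1))B$.*

These are worst-case statements. They do not conflict with bounds that are logarithmic in $T$ for a fixed family.

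### 4.3. Analysis Strategy

We state the two lemmas behind Theorem 1 in a form that also covers Section 5. A *world* specifies a donation distribution for each of $N$ donor–campaign pairs. For a finitely supported belief $\pi$ over worlds and a pair $i$, define $\ell_i(\pi)$ and $\gamma_i(\pi)$ as above. Let $I_i(\pi)$ be the mutual information between the world and one new response from pair $i$.

**Lemma 1.** *For every belief, $I_i\ge 2\ell_i\gamma_i/(\sigma^2+\gamma_i)$.*

Thus each unit of expected waste buys information roughly in proportion to $\gamma_i$. This motivates the threshold in Line 3.

**Lemma 2.** *Let $1\ge P_1\ge\dots\ge P_T>0$, $\alpha\ge0$ and $g>0$. Suppose that $\alpha\le3$ or that every world has margin $(2\alpha+1)g$. Draw the world from $\pi_1$, and use the actions $a_{it}=\mathbb 1\{\gamma_i(\pi_t)>gP_t\}$ in all $T$ periods. If the mutual information between the world and the resulting history is at most $H$, then*
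$$\mathbb E\sum_{t,i}P_t\Big[a_{it}\ell_i+(1-a_{it})\gamma_i+\alpha\min\{\ell_i,\gamma_i\}\Big]\le(\alpha+1)gN\sum_tP_t^2+\frac{\sigma^2H}{2g}+(\alpha+1)\Big(eN+\frac H2\Big),$$
*where $\ell_i$ and $\gamma_i$ are evaluated at $\pi_t$.*

For the sequence $P_t$ of Algorithm 1, the left-hand side is exactly the algorithm's Bayesian regret.

To prove Theorem 2, we let a donor like the union of $J$ sparse sets of campaigns, each worth $B/J$ over the horizon. The $j$-th set is drawn from a list of about $K^{2j/(J(J+1))}$ candidates. It cannot be targeted before about $jB/(J+1)$ has been wasted on unprofitable letters. Each further layer therefore costs about as much to identify as it is worth, and the regret is about $B$ wherever the NPO stops.

### 4.4. Discussion

We first consider donor attrition. Suppose that each donor is still active in period $t\ge1$ with probability $u_t=(1-1/T)^{t-1}$, independently of types and responses. The expected lifetime is then $T$, and regret accrues only in active periods. Attrition takes over the role of the random exploration length, and the gap in Corollary 1(i) closes.

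**Theorem 3.** *With geometric lifetimes of mean $T\ge2$, known distributions and no margin, the minimax regret is at most $\sigma\sqrt{C(T+1)\ln K}+eC+\frac12\ln K$. Under (A), it equals $(1+o(1))B$.*

We now return to a fixed horizon and ask whether the fluctuations that $M$ introduces can be avoided.

**Theorem 4.** *Assume (A) and $\ln^3K=o(C)$, and fix $\varepsilon\in(0,1/10)$. For all large $K$, there is a family with the following property. For every algorithm, there is a type such that a donor of this type has realized regret at least $(\sqrt2-10\varepsilon)B$ with probability at least $\varepsilon/3$.*

Suppose that an algorithm's realized regret stays within $o(B)$ of its mean, with probability tending to one, for every type. Theorem 4 shows that its worst-case constant is then at least $\sqrt2$. In this regime, the constants in Corollary 1 are available only to algorithms whose regret for an individual donor fluctuates on the scale of $B$.

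## 5. Campaigns with Unknown Donation Distributions

When the family is unknown, we run Algorithm 1 on all $DC$ pairs jointly, with a prior over families and assignments. Define
$$\Lambda=\ln K+\frac{KC|\mathcal R|\ln(DT+1)}{D}.$$

**Theorem 5.** *If $\alpha\le3$ or $\delta\ge(2\alpha+1)\sigma\sqrt{\Lambda/(CT)}$, then*
$$R_{\rm un}(\delta)\le c_\alpha\,\sigma\sqrt{CT\Lambda}+(\alpha+1)\big(eC+\tfrac12\Lambda\big).$$
*Consequently, if $KC\ln(DT+1)=o(D\ln K)$, both parts of Corollary 1 hold with $R_{\rm un}$ in place of $R_{\rm kn}$.*

The theorem requires neither separated nor balanced types. It identifies a statistical limit: we do not claim that the underlying algorithm is computationally efficient.

## References

Agarwal A, Dudík M, Kale S, Langford J, Schapire RE (2012) Contextual bandit learning with predictable rewards. *AISTATS*.

Bubeck S, Dekel O, Koren T, Peres Y (2015) Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.

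Cover TM (1972) Broadcast channels. *IEEE Transactions on Information Theory* 18(1).

Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Garivier A, Kaufmann E, Lattimore T (2016) On explore-then-commit strategies. *NeurIPS*.

Helmbold DP, Littlestone N, Long PM (2000) Apple tasting. *Information and Computation* 161(2).

Helmbold DP, Warmuth MK (1995) On weak learning. *Journal of Computer and System Sciences* 50(3).

Johnson SM (1962) A new upper bound for error-correcting codes. *IRE Transactions on Information Theory* 8(3).

Jones DR, Schonlau M, Welch WJ (1998) Efficient global optimization of expensive black-box functions. *Journal of Global Optimization* 13(4).

Karlin AR, Manasse MS, McGeoch LA, Owicki S (1994) Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11(6).

Lattimore T, Szepesvári C (2019) An information-theoretic approach to minimax regret in partial monitoring. *COLT*.

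Lu C, Zhang Z (2026) Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

Maillard OA, Mannor S (2014) Latent bandits. *ICML*.

Pal S, Suggala AS, Shanmugam K, Jain P (2023) Optimal algorithms for latent bandits with cluster structure. *AISTATS*.

Raman V, Subedi U, Raman A, Tewari A (2024) Apple tasting: Combinatorial dimensions and minimax rates. *COLT*.

Russo D, Van Roy B (2016) An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17.

Simchi-Levi D, Xu Y (2022) Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research* 47(3).

Wang Z, Peura H, Mikolon S, Wiesemann W. From data to donations: Optimal fundraising campaigns for non-profit organizations. Working paper.

Wolfowitz J (1957) The coding of messages subject to chance errors. *Illinois Journal of Mathematics* 1(4).

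Wyner AD (1975) The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21(2).

## Appendix A: Proofs of the Upper Bounds

**Proof of Lemma 1:** We drop the index $i$ and assume $\ell\gamma>0$, since otherwise the claim is trivial. Let $r$ be the expected donation, which is random under the belief. Its mean is $\bar r=e+\gamma-\ell\in(0,1)$. Put $z=e+\gamma$ and $v=\sigma^2+\gamma$.

Rounding a donation $x$ to one with probability $x$, and to zero otherwise, can only lose information. Hence $I\ge\mathbb E[\mathrm{kl}(r,\bar r)]$. We claim that
$$\mathrm{kl}(r,\bar r)\ge\frac{2\gamma}{v}(e-r-\ell)\quad\text{if }r\le e,\qquad \mathrm{kl}(r,\bar r)\ge\frac{2\ell}{v}(r-e-\gamma)\quad\text{if }r>e.\tag{1}$$
Taking expectations in (1) gives
$$I\ge\frac2v\big(\gamma\ell\,\mathbb P[r>e]+\ell\gamma\,\mathbb P[r\le e]\big)=\frac{2\ell\gamma}{v},$$
so it remains to prove (1).

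If $x(1-x)\le v$ for all $x$ between $r$ and $\bar r$, then
$$\mathrm{kl}(r,\bar r)=\int_{\bar r}^r\frac{r-x}{x(1-x)}\,dx\ge\frac{(r-\bar r)^2}{2v}.\tag{2}$$
Since $e\le1/2$, the condition holds for all $x\le z$. Thus (2) applies when $r\le e$, and $(\bar r-r)^2\ge4\gamma(\bar r-r-\gamma)$ gives the first half of (1).

If $z>1/2$, then $v\ge1/2-e^2\ge1/4$, so (2) applies to every $r$. The second half of (1) then follows from $(r-\bar r)^2\ge4\ell(r-\bar r-\ell)$.

Finally, let $z\le1/2$. Put $y=\ell/(z(1-z))$ and $w=y(1-z)$, so that $\bar r=z(1-w)$ and $0<w<1$. We have
$$\ln\frac{\exp(2yz)-1}{z(\exp(2y)-1)}=-w-\int_{zy}^{y}\Big(\coth x-\frac1x\Big)dx\ \ge\ -w-\frac{y^2(1-z^2)}6\ \ge\ -w-\frac{w^2}2\ \ge\ \ln(1-w).$$
The first inequality uses $\coth x-1/x\le x/3$, and the second uses $1+z\le3(1-z)$. Rearranging gives $1-\bar r+\bar r\exp(2y)\le\exp(2yz)$. The variational formula for the divergence now yields
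$$\mathrm{kl}(r,\bar r)\ge2yr-\ln\big(1-\bar r+\bar r\exp(2y)\big)\ge2y(r-z).$$
As $y\ge\ell/v$ and $\mathrm{kl}\ge0$, the second half of (1) follows. $\square$

**Proof of Lemma 2:** Let $\nu=(\sigma^2+(\alpha+1)g)/(2g)$, and define
$$F_{it}=P_t\big(\ell_i+\alpha\min\{\ell_i,\gamma_i\}\big),\qquad\Phi_{it}=\min\{F_{it},\,\nu I_i\}.$$
Step 1 bounds each summand in terms of $\Phi_{it}$. Step 2 bounds the sum of these terms by the total information.

*Step 1.* We show that the $(t,i)$ summand is at most
$$(\alpha+1)gP_t^2+a_{it}\Phi_{it}(\pi_t).\tag{3}$$
If $a_{it}=0$, the summand is at most $(\alpha+1)P_t\gamma_i\le(\alpha+1)gP_t^2$.

If $a_{it}=1$, the summand equals $F_{it}$, and it suffices to show $F_{it}-\nu I_i\le(\alpha+1)gP_t^2$. Write $\ell_i=xgP_t$ and $\gamma_i=ygP_t$, where $y>1$. The bound in Lemma 1 increases with $\gamma_i$, so it remains valid with $\gamma_i$ replaced by $\min\{y,\alpha+1\}gP_t$. This gives $\nu I_i\ge gP_t^2\,x\min\{y,\alpha+1\}$. We therefore need
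$$x+\alpha\min\{x,y\}-x\min\{y,\alpha+1\}\le\alpha+1.\tag{4}$$
If $y\ge\alpha+1$, the left-hand side is nonpositive. Otherwise $1<y<\alpha+1$, and there are two cases.

- If $\alpha\le3$, the left-hand side is maximized over $x$ at $x=y$. It is thus at most $y(\alpha+1-y)\le(\alpha+1)^2/4\le\alpha+1$.
- Under the margin, $\ell_i+\gamma_i\ge(2\alpha+1)g$, so $x+y\ge2\alpha+1$ and $x>\alpha$. The left-hand side is at most $\alpha y-x(y-1)\le\alpha$.

*Step 2.* Mutual information is concave in the input distribution, so $I_i$ and $\Phi_{it}$ are concave in the belief. Also $0\le\Phi_{i,t+1}\le\Phi_{it}\le(\alpha+1)e$, where we set $\Phi_{i,T+1}=0$.

Let $\mathbb E_t$ denote expectation given the history before period $t$. Posteriors form a martingale, so Jensen's inequality gives
$$\Delta_{it}:=\Phi_{it}(\pi_t)-\mathbb E_t[\Phi_{i,t+1}(\pi_{t+1})]\ge0.$$
These terms telescope, so $\sum_t\mathbb E[\Delta_{it}]\le(\alpha+1)e$. Moreover,
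$$a_{it}\Phi_{it}(\pi_t)\le\Delta_{it}+\nu\,a_{it}\,\mathbb E_t[I_i(\pi_{t+1})].\tag{5}$$

Now reveal the responses of period $t$ one at a time. By the chain rule, the information in period $t$ is $\sum_ia_{it}\mathbb E_t[I_i(\pi')]$, where $\pi'$ is the posterior just before response $i$ is revealed. Since $\pi'$ is a conditional expectation of $\pi_{t+1}$, concavity gives $\mathbb E_t[I_i(\pi')]\ge\mathbb E_t[I_i(\pi_{t+1})]$. Summing over periods yields
$$\mathbb E\sum_{t,i}a_{it}I_i(\pi_{t+1})\le H.$$
Together with (3) and (5), this bounds the total by $(\alpha+1)gN\sum_tP_t^2+(\alpha+1)eN+\nu H$, as claimed. $\square$

**Proof of Theorem 1:** We argue for general $N$ and $H$, with $g=\sigma\sqrt{H/(NT)}/c_\alpha$. The theorem is the case $N=C$ and $H=\ln K$.

Couple Algorithm 1 with the run that explores in all periods, which is independent of $M$. Period $t$ is an exploration period with probability $P_t$. With probability $P_{t-1}-P_t$, exploitation starts in period $t$ and lasts $T-t+1$ periods. Each of these costs $\sum_i\min\{\ell_i(\pi_t),\gamma_i(\pi_t)\}$ in conditional expectation. Since $(P_{t-1}-P_t)(T-t+1)=\alpha P_t$, the Bayesian regret equals the left-hand side of Lemma 2.

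With $n=T-t+1$, we have
$$nP_{t-1}^2-(n-1)P_t^2=(2\alpha+1+\alpha^2/n)P_t^2.$$
Summing over $t$ gives $\sum_tP_t^2\le T/(2\alpha+1)$. Substituting this and the value of $g$ into Lemma 2 bounds the Bayesian regret by
$$c_\alpha\,\sigma\sqrt{NTH}+(\alpha+1)(eN+H/2).\tag{6}$$

For the worst-case statement, note that there are finitely many histories. As the prior varies, Algorithm 1 therefore realizes only finitely many decision rules, say $m$, all with the same law of $M$. Each world gives a vector in $\mathbb R^m$ of the regrets of these rules. Let $Z$ be the closed convex hull of these vectors, which is compact.

By (6) and continuity, every point of $Z$ has a coordinate no larger than (6). The minimax theorem, applied to $Z$ and the simplex in $\mathbb R^m$, gives a mixture of the rules whose regret is at most (6) in every world. $\square$

**Proof of Theorem 3, upper bound:** Apply Lemma 2 over a horizon $T'$, with $\alpha=0$, $P_t=u_t$, $N=C$ and $H=\ln K$. Its left-hand side is the Bayesian regret in these periods. We have $\sum_tu_t^2\le T^2/(2T-1)\le(T+1)/2$. The choice $g=\sigma\sqrt{\ln K/(C(T+1))}$ then gives the stated bound, and the minimax argument above extends it to every type. Periods after $T'$ add at most $C\sum_{t>T'}u_t$, which vanishes as $T'\to\infty$. The lower bound is proved in Appendix B. $\square$

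**Proof of Theorem 5:** A world now consists of a family with margin $\delta$ and an assignment. The assignment has entropy at most $D\ln K$.

Given the assignment, consider the table that counts how often donors of type $k$ gave amount $r$ to campaign $c$. The likelihood of the history depends on the family only through this table, so the table is a sufficient statistic. It takes at most $(DT+1)^{KC|\mathcal R|}$ values.

Hence we may take $H=D\Lambda$ and $N=DC$ in the proof of Theorem 1. Dividing (6) by $D$ gives the bound. The last claim follows from $\Lambda=(1+o(1))\ln K$ and $R_{\rm un}\ge R_{\rm kn}$. $\square$

## Appendix B: Proofs of the Lower Bounds

Throughout, donations are Bernoulli. It suffices to consider one donor. If the other donors' types are fixed or drawn independently, their responses can be simulated by private randomization. We order letters by period, and by campaign within a period. All $o(1)$ terms are uniform over algorithms.

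### B.1. An Auxiliary Result

Let $\eta=2\sqrt{\ln K/C}$ and $p\le1/2$. We call sets $S_1,\dots,S_n\subseteq[C]$ a *$p$-code* if the vectors $\boldsymbol v_w=\boldsymbol 1_{S_w}-p\boldsymbol 1$ satisfy $\langle\boldsymbol v_w,\boldsymbol v_{w'}\rangle\le\eta C$ for all $w\ne w'$. For a $p$-code and weights $b_w\ge0$,
$$\Big\|\sum_wb_w\boldsymbol v_w\Big\|_2^2\le C\sum_wb_w^2+\eta C\Big(\sum_wb_w\Big)^2.\tag{7}$$
If each set contains each campaign independently with probability $p$, Hoeffding's inequality shows that a given pair violates the condition with probability at most $K^{-8}$.

**Lemma 3.** *Fix $\varepsilon\in(0,1/10)$ and an integer $A\ge1$, and consider $AT$ periods. Let $S_1,\dots,S_n$ be a $p$-code, and designate some campaigns as open. Under hypothesis $w$, open campaigns have mean $r+2\delta$ if they lie in $S_w$, and mean $r$ otherwise. The remaining campaigns have distributions that do not depend on $w$.*

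*Let $N$ be a positive integer and $\xi=p^2N/(CT)$. Suppose that $n\to\infty$, $r\to e$, $\delta\to0$, $\eta=o(\xi)$, $\ln(1/\xi)=o(\ln n)$ and*
$$2pN\delta^2/\sigma^2\le(1-3\varepsilon+o(1))\ln n.$$
*If $w$ is uniform on $[n]$, then with probability $1-o(1)$, fewer than $(1+\varepsilon)pN$ of the first $N$ open letters belong to campaigns in $S_w$.*

**Proof of Lemma 3:** Let $z=\lceil(1+\varepsilon)pN\rceil$. Let $E_w$ be the event that at least $z$ of the first $N$ open letters belong to $S_w$. We call such letters *hits*.

We first show that few of these events can occur together. Let $\boldsymbol x$ count the first $N$ open letters by campaign. Its entries are at most $AT$ and sum to at most $N$, so $\|\boldsymbol x\|_2^2\le ATN$. On $E_w$ we have $\langle\boldsymbol v_w,\boldsymbol x\rangle\ge\varepsilon pN$. If $L\ge1$ of the events occur, then (7) and the Cauchy–Schwarz inequality give
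$$(L\varepsilon pN)^2\le(LC+L^2\eta C)\,ATN,\qquad\text{that is,}\qquad \varepsilon^2\xi/A\le1/L+\eta.$$
Hence, on every history, $L\le2A/(\varepsilon^2\xi)=n^{o(1)}$.

We now change measure. Let $\mathbb P_w$ be the law under hypothesis $w$, and let $\mathbb P_0$ be the law when all open campaigns have mean $r$. Up to the $z$-th hit, the log-likelihood ratio of $\mathbb P_w$ to $\mathbb P_0$ is the sum $Y$ of the log-likelihood ratios of the $z$ responses to hits.

Under $\mathbb P_w$, these responses can be drawn in advance as an independent sequence. For large $n$, the mean of $Y$ is
$$z\,\mathrm{kl}(r+2\delta,r)=(1+o(1))\,2z\delta^2/\sigma^2\le(1-\varepsilon)\ln n,$$
and its variance is $O(z\delta^2)=O(\ln n)$. By Chebyshev's inequality,
$$\mathbb P_w[E_w]\le\mathbb P_w\big[Y>(1-\varepsilon/2)\ln n\big]+n^{1-\varepsilon/2}\,\mathbb P_0[E_w]\le O(1/\ln n)+n^{1-\varepsilon/2}\,\mathbb P_0[E_w].$$
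The first part of the proof gives $\sum_w\mathbb P_0[E_w]\le n^{o(1)}$. Averaging over $w$ completes the proof. $\square$

### B.2. Proofs of Theorem 2 and the Lower Bound in Theorem 3

We treat both horizons at once, by weighting period $t$ with $u_t$. For Theorem 2, $u_t=\mathbb 1\{t\le T\}$, and the algorithm sends nothing after period $T$. For Theorem 3, $u_t=(1-1/T)^{t-1}$, and we start from $h=1$.

Fix $\varepsilon\in(0,1/10)$ and integers $J\ge1$ and $A\ge\ln(1/\varepsilon)$. We count regret only in the first $AT$ periods. Enlarging the margin only shrinks the class of families, so we may assume $h\ge2/\varepsilon$.

*Step 1: The family.* Put
$$\delta=h\rho,\qquad p=\frac1{hJ},\qquad K_j=\big\lfloor K^{2j/(J(J+1))}\big\rfloor\quad(j\in[J]).$$
Then $\prod_jK_j\le K$, $\delta\to0$, $p\delta CT=B/J$ and $p\delta B=\sigma^2(\ln K)/J$.

For each layer $j$, draw $K_j$ sets $S_{j,w}$, each containing each campaign independently with probability $p$. A type is a tuple $(w_1,\dots,w_J)$. Its mean donation is $e+\delta$ on $\bigcup_jS_{j,w_j}$ and $e-\delta$ elsewhere. The family thus has margin $\delta$.

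For a given type, let $S_j^\circ=S_{j,w_j}\setminus\bigcup_{i\ne j}S_{i,w_i}$. Its size is binomial with mean $p(1-p)^{J-1}C\ge(1-\varepsilon/2)pC$. By (M), $\eta=o(p)$. Hoeffding's inequality and a union bound over at most $2JK^2$ events therefore show that, for large $K$, some draw has both of the following properties:

- each layer is a $p$-code;
- $|S_j^\circ|\ge(1-\varepsilon)pC$ for every type and every $j$.

Fix such a draw, and let the donor's type be uniform.

*Step 2: Layers cannot be targeted early.* Let
$$N_j=\Big\lfloor(1-3\varepsilon)\frac{j}{J+1}\,\frac B\delta\Big\rfloor,$$
and note that $B/\delta=CT/h\to\infty$. Condition on the indices $w_i$ with $i\ne j$. Call a campaign *$j$-open* if it lies outside $\bigcup_{i\ne j}S_{i,w_i}$.

We apply Lemma 3 with $n=K_j$, $N=N_j$ and $r=e-\delta$. Here $\xi$ is of order $h^{-3}$, so (M) gives the two conditions on $\xi$. Also,
$$\frac{2pN_j\delta^2}{\sigma^2}\le(1-3\varepsilon)\frac{2j\ln K}{J(J+1)}=(1-3\varepsilon+o(1))\ln K_j.$$
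Hence the following event has probability $1-o(1)$: for every $j$, fewer than $(1+\varepsilon)pN_j$ of the first $N_j$ $j$-open letters belong to $S_j^\circ$. We work on this event from now on.

*Step 3: Accounting.* Call a letter *wasted* if its campaign has mean $e-\delta$. A $j$-open letter either is wasted or belongs to $S_j^\circ$. Let
$$m=(1-5\varepsilon)\frac{B}{(J+1)\delta}.$$
Let $\tau_j$ be the first period by whose end more than $jm$ letters have been wasted. Set $\tau_j=AT+1$ if this does not happen within $AT$ periods.

Fewer than $N_j$ $j$-open letters are sent before period $\tau_j$. Otherwise, since $(1+\varepsilon)p\le\varepsilon$, more than $(1-\varepsilon)N_j>jm$ letters would already have been wasted. Consequently, fewer than $(1+\varepsilon)pN_j\le pB/\delta$ letters go to $S_j^\circ$ before $\tau_j$. Their total net value is at most $pB\le\varepsilon B/J$. The weighted regret from withholding campaigns in $S_j^\circ$ is therefore at least
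$$(1-\varepsilon)\frac BJ\cdot\frac1T\sum_{t<\tau_j}u_t-\frac{\varepsilon B}{J}.$$
The sets $S_j^\circ$ are disjoint, so these amounts add over $j$.

If $\tau_j\le AT$, the cumulative waste passes from $(j-1)m$ to $jm$ no later than period $\tau_j$. As $u_t$ is nonincreasing, this part of the waste contributes weighted regret at least $\delta m\,u_{\tau_j}$. The total weighted regret is thus at least
$$(1-5\varepsilon)\frac{B}{J+1}\sum_{j\in[J]}\Big[u_{\tau_j}\mathbb 1\{\tau_j\le AT\}+\frac1T\sum_{t<\tau_j}u_t\Big]-\varepsilon B.$$
For a fixed horizon, each bracket is at least one. For geometric lifetimes, it equals one if $\tau_j\le AT$, and is at least $1-\exp(-A)\ge1-\varepsilon$ otherwise.

The expected regret is therefore at least $(1-o(1))\big(\frac J{J+1}-7\varepsilon\big)B$. Since $J$ and $\varepsilon$ were arbitrary, both lower bounds follow. $\square$

### B.3. Proof of Theorem 4

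Constants in this proof may depend on $\varepsilon$. The assumptions imply $\ln^2K=o(T)$.

*Step 1: The family.* Put $J=\lceil2/\varepsilon\rceil$, $\delta=\rho/\varepsilon^2$ and $n=\lfloor(K-1)/J\rfloor$. Let $N_0=0$, and for $j\in[J]$ let
$$p_j=\frac{(1-3\varepsilon)\varepsilon}{2j},\qquad N_j=\Big\lceil\frac{j\varepsilon B}{\delta}\Big\rceil.$$
For each $j$, choose a $p_j$-code of $n$ sets, each of size at least $(1-\varepsilon)p_jC$. Such codes exist for large $K$, by Hoeffding's inequality.

Type $0$ has mean $e-\delta$ on every campaign. Type $(j,w)$ has mean $e-\delta+2\delta v_{wc}$ on campaign $c$, where $\boldsymbol v_w$ is the vector of the $w$-th set of code $j$.

Let $X$ be the total number of letters sent, and let $\mathbb P_0$ be the law under type $0$. One of the events $\{X\ge N_J\}$ and $\{N_{j-1}\le X<N_j\}$, $j\in[J]$, has $\mathbb P_0$-probability at least $1/(J+1)$. This exceeds $\varepsilon/2.2$.

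If it is the first event, type $0$ has realized regret $\delta X\ge2B$ on it, and we are done. Otherwise, fix $j$ and let $E=\{N_{j-1}\le X<N_j\}$. Write $p=p_j$ and $N=N_j$. Let $\mathbb P_w$ be the law under type $(j,w)$, and let $\bar{\mathbb P}$ be the average of these laws over $w$.

We have $2pN\delta^2/\sigma^2=(1-3\varepsilon+o(1))\ln n$. Lemma 3 applies with $A=1$, all campaigns open and $r=e-\delta-2p\delta$. Hence, with $\bar{\mathbb P}$-probability $1-o(1)$, the number $Y$ of hits among the first $N$ letters is less than $(1+\varepsilon)pN$.

*Step 2: We show that $\bar{\mathbb P}[E]\ge\mathbb P_0[E]-o(1)$.* Let $L_{w,t}$ be the likelihood ratio of $\mathbb P_w$ to $\mathbb P_0$ for those of the first $N$ letters that are sent by the end of period $t$. Let $\tau_w$ be the first period in which $L_{w,t}>n^{1-\varepsilon/2}$. Define the $\mathbb P_0$-martingale
$$Z_t=\frac1n\sum_wL_{w,\min\{t,\tau_w\}},\qquad Z_0=1.$$

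First, stopping is rare. Under $\mathbb P_w$, write $\ln L_{w,t}$ as the accumulated divergence of its letters plus a martingale. When $Y<(1+\varepsilon)pN$, the accumulated divergence is at most
$$(1+o(1))\frac{2\delta^2}{\sigma^2}\big[(1+\varepsilon)pN(1-p)^2+Np^2\big]\le(1+o(1))\frac{2\delta^2}{\sigma^2}(1+\varepsilon)pN\le(1-\varepsilon)\ln n.$$
The martingale has variance $O(N\delta^2)=O(\ln n)$. Doob's maximal inequality therefore gives
$$\frac1n\sum_w\mathbb P_w[\tau_w\le T]=o(1).\tag{8}$$

Second, $Z_T$ concentrates. Let $\kappa=4\delta^2/((e-\delta)(1-e+\delta))$, so that $\kappa C=O(\ln K/T)=o(1)$. Condition on the history before period $t$ and on the private randomization. Let $\mathcal A$ be the set of campaigns of the period-$t$ letters that are among the first $N$. Put $b_w=L_{w,t-1}\mathbb 1\{\tau_w\ge t\}/n$. Then $b_w\le n^{-\varepsilon/2}$ and $\sum_wb_w\le Z_{t-1}$.

The conditional variance of $Z_t$ under $\mathbb P_0$ is
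$$\begin{aligned}\sum_{w,w'}b_wb_{w'}\Big[\prod_{c\in\mathcal A}(1+\kappa v_{wc}v_{w'c})-1\Big]&\le\kappa\Big\|\sum_wb_w\boldsymbol v_w\Big\|_2^2+(\kappa CZ_{t-1})^2\\&\le\kappa C\big(n^{-\varepsilon/2}Z_{t-1}+(\eta+\kappa C)Z_{t-1}^2\big).\end{aligned}$$
The first inequality uses $1+x\le\exp(x)\le1+x+x^2$ for $|x|\le1$, and then extends a sum of squares from $\mathcal A$ to $[C]$. The second uses (7).

Since $\mathbb E_0[Z_{t-1}]=1\le\mathbb E_0[Z_{t-1}^2]$, we obtain $\mathbb E_0[Z_t^2]\le(1+\zeta)\mathbb E_0[Z_{t-1}^2]$, where $\zeta=\kappa C(n^{-\varepsilon/2}+\eta+\kappa C)$. Our assumptions give
$$T\zeta=O(\ln K)\Big(n^{-\varepsilon/2}+\sqrt{\ln K/C}+\ln K/T\Big)=o(1).$$
Hence $\mathbb E_0|Z_T-1|=o(1)$.

The event $E$ is determined by the private randomization and the responses to the first $N$ letters. Using (8), we conclude that
$$\bar{\mathbb P}[E]=\frac1n\sum_w\mathbb E_0[L_{w,T}\mathbb 1_E]\ge\mathbb E_0[Z_T\mathbb 1_E]-\frac1n\sum_w\mathbb P_w[\tau_w\le T]\ge\mathbb P_0[E]-o(1).$$

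*Step 3: Accounting.* By Steps 1 and 2, for large $K$ there is a $w$ such that $E\cap\{Y<(1+\varepsilon)pN\}$ has $\mathbb P_w$-probability at least $\varepsilon/3$. On this event, $X-Y$ letters are wasted, each at a cost of at least $\delta$. In addition, $|S_w|T-Y$ profitable letters are withheld, each worth $(1-2p)\delta\ge(1-\varepsilon)\delta$. The realized regret is thus at least
$$\delta N_{j-1}+(1-\varepsilon)^2p\delta CT-2\delta Y\ \ge\ \Big(j\varepsilon+\frac{1-5\varepsilon}{2j\varepsilon}-\varepsilon-\varepsilon^2\Big)B\ \ge\ (\sqrt2-10\varepsilon)B.$$
The first inequality uses $p\delta CT=(1-3\varepsilon)B/(2j\varepsilon)$ and $2\delta Y\le\varepsilon^2B$. The second uses the inequality of arithmetic and geometric means. $\square$
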